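\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{Inadmissibility of Robust Portfolio Selection under State-dependent Confidence Sets for a Constant Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers an investor who does not know the constant drift of $d$ risky assets with known volatility. She updates a confidence set and optimizes against the worst drift process that stays in it. Her utility is CARA, or its relative risk aversion lies in a compact subset of $(1,\infty)$. We evaluate her strategy under each fixed value of the drift. Suppose first that the confidence set is a convex body that depends continuously on the data, grows at most linearly, and follows the direction of overwhelming evidence. Then the robust strategy is inadmissible at every horizon: an ambiguity-neutral Bayesian with a suitable, possibly improper, prior has strictly higher expected utility under every drift. Suppose next that the set is a fixed-level credible set under an isotropic Gaussian prior for the market price of risk. Then the loss is unbounded in the horizon $T$, uniformly in the drift. Every Bayesian whose prior density is bounded and exceeds a multiple of a wider Gaussian density does at least as well for large $T$, even after giving up an amount of order $\log T$ (CARA) or all but a fraction $T^{-\kappa}$ of her wealth (the other utilities). For CARA utility, and for CRRA utility with risk aversion above one, the investor's own prior has this property too. In these cases, discarding the confidence set improves long-horizon performance whatever the drift is.

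\medskip\noindent
\textbf{Keywords:} Robust portfolio selection; Confidence set; Bayesian learning; Inadmissibility; Long horizon.
\end{abstract}

\section{Introduction}

Expected returns are hard to estimate (Merton, 1980), and a strategy tuned to the wrong drift can perform badly. A standard response is to fix a confidence set $\Lambda$ for the market price of risk $\theta$ and to solve
\begin{equation}\label{c1}
\max_{\pi}\ \min_{\theta\in\Lambda}\ \E_\theta[U(X^\pi(T))],
\end{equation}
as in Biagini and P{\i}nar (2017). The solution uses one pessimistic value of $\theta$ forever. A Bayesian investor, in contrast, learns from prices but relies on a single prior (Karatzas and Zhao, 2001).

A growing literature combines the two ideas. The investor recomputes the confidence set $\Lambda(t)$ as data arrive. To keep the problem time-consistent, nature may choose a new drift from the current set at every instant:
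\begin{equation}\label{c2}
\max_{\pi}\ \min_{\vartheta(t)\in\Lambda(t),\ 0\le t\le T}\ \E^{\Q^\vartheta}[U(X^\pi(T))].
\end{equation}
This is a rectangular multiple-priors model in the sense of Chen and Epstein (2002). Discrete-time versions appear in Epstein and Schneider (2007), in Peijnenburg (2018), and in the adaptive robust control of Bielecki et al.\ (2019). Our starting point is Guan, Jia and Liang (2024), who solve \eqref{c2} for one asset with an unknown constant drift, CARA utility and a Gaussian credible interval. Related problems with several assets are studied by Bhudisaksang, Cartea and S\'anchez-Betancourt (2026) and by Liang, Liu and Ma (2026).

These papers compute the robust strategy and, in some cases, compare it with benchmarks. The purpose of the construction is to protect an investor who does not know $\theta$. It is therefore natural to ask for which values of $\theta$ she is better off. One expects a trade-off, with a loss under favorable drifts and a gain under unfavorable ones. We show that, against a suitable Bayesian competitor, there is no value of $\theta$ under which she gains.

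Several earlier results point in this direction. Cox and Leland (2000) and Dybvig (1988) show that path-dependent payoffs waste money when the drift is constant and known. Epstein and Seo (2011) prove an axiomatic conflict between symmetry, dynamic consistency and ambiguity in repeated experiments. Al-Najjar and Weinstein (2009) give finite examples in which ambiguity-averse agents make dominated choices. Lim and Park (2026) study the dynamic consistency of statistical decision rules. Yan\c{c} (2026) prices the recalibration of a confidence set, with the loss measured by a robust criterion. To our knowledge, the admissibility of the solution of \eqref{c2}, in the sense of Wald (1950), has not been settled. We also know of no earlier bound on its loss that is uniform in the true drift.

This paper makes three contributions. Throughout, the drift is constant and the volatility is known. The utility is CARA or has relative risk aversion in a compact subset of $(1,\infty)$.

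First, we prove inadmissibility at every horizon and in every dimension (Theorem \ref{thm1}). The confidence set may depend on the whole price history. We assume that it is compact, convex, continuous and of linear growth, that it has interior points, and that it follows overwhelming evidence (Definition \ref{resp}). Then a Bayesian investor with a suitable, possibly improper, prior can start with strictly less capital and do at least as well under every $\theta$. Hence no choice of confidence level or shrinking rate within this class removes the defect. The main step is a geometric obstruction, which forces the robust terminal wealth to be path-dependent.

Second, we bound the loss for fixed-level credible sets under an isotropic Gaussian prior (Theorem \ref{thm2}). This includes the model of Guan, Jia and Liang (2024). The competitor may now use any bounded prior density that exceeds a multiple of a wider Gaussian density. For large $T$ and all $\theta$ simultaneously, the robust CARA investor loses at least a constant times $\log T$. For the other utilities, she ends with at most a fraction $T^{-\kappa}$ of the competitor's wealth, with probability at least $1-T^{-\kappa}$. The orders of the expected-utility losses are optimal. The proof conditions on the terminal prices and turns the resulting Brownian bridge into an Ornstein--Uhlenbeck process. It does not need the worst-case drift in closed form.

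Third, for CARA utility and for CRRA utility with risk aversion above one, we show that the competitor in the second result may be the investor herself, with the same prior and no confidence set. For CARA utility, a spherical set and $\theta\ne0$, we also find the exact rate of the wealth gap (Proposition \ref{rate}).

These findings do not contradict the optimality of the robust strategy for \eqref{c2}. That strategy insures against drifts which react to the price history, and it remains appropriate for an investor who fears such drifts. An investor who believes that the drift is constant pays for this insurance without benefiting from it. We do not compute $\kappa$, and the horizon beyond which Theorem \ref{thm2} applies may be very long. Theorem \ref{thm1} has no restriction on the horizon.

Section \ref{s2} describes the model. Section \ref{s3} proves inadmissibility. Section \ref{s4} treats long horizons, and Section \ref{s5} concludes.

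\section{Problem formulation}\label{s2}

\subsection{Financial market}

There is a risk-free asset with interest rate $r$, and there are $d$ risky assets with
\[
\dd S_i(t)=S_i(t)\big[\mu_i\,\dd t+(\sigma\,\dd W(t))_i\big],\qquad t\in[0,T].
\]
The matrix $\sigma$ is known and invertible, and $\mu$ is an unknown constant vector. Put $\theta=\sigma^{-1}(\mu-r\mathbf 1)$; we also call $\theta$ the drift. Observing the prices amounts to observing $\xi(t)=\theta t+W(t)$.

We take $\xi$ to be the coordinate process on the space $\Omega$ of continuous paths starting at $0$, with its completed natural filtration $\{\mathcal F_t\}$. Let $\PP_\theta$ be the law of $\xi$ under drift $\theta$. Then $\PP_0$ is the risk-neutral measure, and
\[
\frac{\dd\PP_\theta}{\dd\PP_0}=p_\theta(\xi(T)),\qquad p_\theta(z)=e^{\theta\cdot z-|\theta|^2T/2}.
\]
Thus $\hat\theta=\xi(T)/T$ is a sufficient statistic. Conditional expectations given $\hat\theta$ do not depend on $\theta$, and we write them as $\E[\,\cdot\,|\hat\theta]$.

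The utility function $U:D\to(-\infty,0)$ is of one of two types.
\begin{itemize}
\item[(E)] $D=\R$ and $U(x)=-e^{-kx}/k$ with $k>0$ (CARA).
\item[(R)] $D=(0,\infty)$, $U\in C^2$, $U'>0$ and $1<R_1\le -xU''(x)/U'(x)\le R_2<\infty$. Such a function is bounded above, and we normalize $U(\infty)=0$. The CRRA case is $R_1=R_2$.
\end{itemize}
For $\ell>0$ let $\psi(\ell)=(U')^{-1}(1/\ell)$ and $\zeta(\ell)=|U(\psi(\ell))|$. The function $\psi$ is an increasing bijection onto $D$. In case (E), $\psi(\ell)=k^{-1}\log\ell$. In case (R), integrating the bounds on risk aversion gives, for $c\ge1$,
\begin{equation}\label{u1}
c^{1-R_2}\le\frac{U(cx)}{U(x)}\le c^{1-R_1},\qquad
c^{1/R_2}\le\frac{\psi(c\ell)}{\psi(\ell)}\le c^{1/R_1},\qquad
R_1-1\le\frac{xU'(x)}{|U(x)|}\le R_2-1 .
\end{equation}
Consequently,
\begin{equation}\label{u2}
\ell\zeta(\ell)=\frac1k\ \text{ in case (E)},\qquad
\ell\zeta(\ell)\le\frac{\psi(\ell)}{R_1-1}\le C(1+\ell^{1/R_1})\ \text{ in case (R)}.
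\end{equation}

We express wealth in money of date $T$, so an initial endowment $x_0$ corresponds to the capital $x=x_0e^{rT}\in D$. A self-financing wealth process then has the form $x+\int_0^t\pi\cdot\dd\xi$. We call it feasible if it is a $\PP_0$-martingale with terminal value in $D$. By martingale representation, feasible strategies correspond to the payoffs in
\[
\mathcal X(x)=\{X\in L^1(\PP_0):\ X\in D\ \text{a.s.},\ \E_0X=x\}.
\]
A payoff $X\in\mathcal X(x)$ is \emph{inadmissible} if some $X'\in\mathcal X(x)$ satisfies $\E_\theta U(X')\ge\E_\theta U(X)$ for all $\theta$, with strict inequality for some $\theta$. We use the word only in this statistical sense.

\subsection{State-dependent confidence set}

A \emph{confidence rule} assigns a nonempty compact convex set $\Lambda(t,\omega)\subset\R^d$ to each $(t,\omega)\in[0,T]\times\Omega$. We require that it depend only on the path up to time $t$, that it be jointly continuous in the Hausdorff metric, and that $|\vartheta|\le C(1+\max_{s\le t}|\omega(s)|)$ for all $\vartheta\in\Lambda(t,\omega)$.

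\begin{definition}\label{resp}
A confidence rule is \emph{responsive} if the following holds for some $t_0\in(0,T)$. Let $\omega_z(s)=sz/t_0$ and $\Lambda^z=\Lambda(t_0,\omega_z)$ for $z\in\R^d$. Then

(i) every $\Lambda^z$ has nonempty interior;

(ii) $\liminf_{|z|\to\infty}\ \min_{\vartheta\in\Lambda^z}\vartheta\cdot z>0$.
\end{definition}

Condition (ii) says that, after a sufficiently large steady return in some direction, every plausible drift has a positive component in that direction.

The main example uses the prior $\nu_0=N(y_0,I)$. The posterior at time $t$ is $N(Y(t),\gamma(t)I)$, and the credible set of a fixed level is
\begin{equation}\label{gauss}
\Lambda(t)=Y(t)+\sqrt{\gamma(t)}\,K,\qquad Y(t)=\frac{y_0+\xi(t)}{1+t},\qquad \gamma(t)=\frac1{1+t}.
\end{equation}
Here $K$ is compact and convex, and $\{|u|\le a_0\}\subset K\subset\{|u|\le a\}$ for some $0<a_0\le a$. Any isotropic Gaussian prior reduces to $\nu_0$ by a change of time unit. The model of Guan, Jia and Liang (2024) is the case $d=1$, $K=[-a,a]$.

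The rule \eqref{gauss} is responsive. It remains so if $\sqrt{\gamma(t)}$ is replaced by any positive continuous radius, or $Y$ by the posterior mean of any nondegenerate Gaussian prior.

\subsection{Robust and Bayesian portfolio selection}

Let $\mathcal M$ be the set of progressively measurable processes $\vartheta$ with $\vartheta(t)\in\Lambda(t)$. For $\vartheta\in\mathcal M$ put
\[
L^\vartheta=\exp\Big(\int_0^T\vartheta\cdot\dd\xi-\frac12\int_0^T|\vartheta|^2\dd t\Big).
\]
By linear growth, $L^\vartheta$ is the $\PP_0$-density of a probability measure $\Q^\vartheta$, under which $\xi$ has drift $\vartheta$ (Karatzas and Shreve, 1991, Corollary 3.5.16). Criterion \eqref{c2} becomes
\begin{equation}\label{rob}
V=\sup_{X\in\mathcal X(x)}\ \inf_{\vartheta\in\mathcal M}\ \E_0[L^\vartheta U(X)].
\end{equation}

A \emph{prior} is a nonzero Borel measure $\nu$ on $\R^d$, possibly of infinite mass, such that $h_\nu(z)=\int p_\theta(z)\,\nu(\dd\theta)$ is finite for all $z$ and $\psi(h_\nu(\xi(T)))\in L^1(\PP_0)$. Its \emph{Bayesian payoff} is
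\[
X^\nu_x=\psi\big(h_\nu(\xi(T))/\lambda_\nu\big),
\]
where $\lambda_\nu>0$ is the unique constant for which $\E_0X^\nu_x=x$. This payoff is strictly increasing in $x$. By concavity, $h_\nu U(X)\le h_\nu U(X^\nu_x)+\lambda_\nu(X-X^\nu_x)$, and the right side is integrable by \eqref{u2}. Hence $X^\nu_x$ is the unique maximizer of $\int\E_\theta U(X)\,\nu(\dd\theta)$ over $\mathcal X(x)$.

\section{Inadmissibility at every horizon}\label{s3}

In this section we obtain the robust optimal payoff, show that it is path-dependent, and construct a Bayesian payoff that dominates it.

\subsection{Saddle point}

The following is a version of the standard duality for robust utility in complete markets; see Schied (2005). We give the proof because we also need it for variables that are not probability densities.

\begin{lemma}\label{saddle}
Let $\mathcal D\subset L^1(\PP_0)$ be nonempty, convex and weakly compact. Suppose that $L>0$ and $\E_0|\log L|<\infty$ for every $L\in\mathcal D$. Put $f(\ell)=-\ell\zeta(\ell)-\psi(\ell)$. Then
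\[
J(\lambda,L)=\lambda x+\lambda\,\E_0f(L/\lambda)
\]
has a minimizer $(\lambda^*,L^*)$ on $(0,\infty)\times\mathcal D$. The payoff $X^*=\psi(L^*/\lambda^*)$ belongs to $\mathcal X(x)$, and
\begin{equation}\label{sp}
\E_0[L^*U(X)]\le\E_0[L^*U(X^*)]\le\E_0[LU(X^*)],\qquad X\in\mathcal X(x),\ L\in\mathcal D .
\end{equation}
The middle term is finite, and the first inequality is strict unless $X=X^*$.
\end{lemma}

\begin{proof}
We have $f(\ell)=\sup_{y\in D}\{\ell U(y)-y\}$ and $f'=-\zeta$. Thus $J$ is jointly convex, and it is finite by \eqref{u2}. By Fatou's lemma it is lower semicontinuous in norm, and hence also weakly.

For fixed $L$, the derivative $\partial_\lambda J=x-\E_0\psi(L/\lambda)$ has exactly one zero. At that point $J=-\E_0[L\zeta(L/\lambda)]<0$. On the other hand, $J(\lambda,L)\ge U(y)\E_0L+\lambda(x-y)$ for every $y\in D$, and $\E_0L$ is bounded on $\mathcal D$. Taking $y<x$ shows that $\inf_LJ\to\infty$ as $\lambda\to\infty$. Taking $y$ large shows that $\liminf_{\lambda\to0}\inf_LJ\ge0$. So a minimizer exists, and it satisfies $\E_0X^*=x$.

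The first inequality in \eqref{sp} and its strictness follow from $L^*U(X)\le L^*U(X^*)+\lambda^*(X-X^*)$ and strict concavity. For the second, consider the difference quotients of $\lambda^*f(\cdot/\lambda^*)$ at $L^*$ in the direction $L-L^*$. They are integrable, have nonnegative expectation, and decrease to $(L-L^*)U(X^*)$. Monotone convergence finishes the proof.
\end{proof}

\begin{proposition}\label{exist}
For every confidence rule, $\mathcal D=\{L^\vartheta:\vartheta\in\mathcal M\}$ satisfies the assumptions of Lemma \ref{saddle}. Hence $X^*=\psi(L^*/\lambda^*)$ is the unique solution of \eqref{rob}, and $V=\E_0[L^*U(X^*)]$.
\end{proposition}

\begin{proof}
The point of $\Lambda(t)$ nearest to $0$ defines an element of $\mathcal M$. A mixture of $\Q^{\vartheta_1}$ and $\Q^{\vartheta_2}$ has a drift that is pointwise a convex combination of $\vartheta_1$ and $\vartheta_2$, so $\mathcal D$ is convex. Linear growth and Gronwall's inequality bound the expectation of $\int_0^T|\vartheta|^2\dd t$ under both $\PP_0$ and $\Q^\vartheta$, uniformly on $\mathcal M$. Therefore $\E_0|\log L|$ and $\E_0[L\log L]$ are bounded on $\mathcal D$, and $\mathcal D$ is uniformly integrable.

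It remains to show that $\mathcal D$ is closed. Let $L^{\vartheta_n}\to L$ in $L^1$. Fatou's lemma gives $\E_0|\log L|<\infty$. So the martingale $L(t)=\E_0[L|\mathcal F_t]$ is positive, and $\dd L(t)=L(t)\vartheta\cdot\dd\xi$ for some $\vartheta$. By Doob's inequality, $L^{\vartheta_n}(t)\to L(t)$ uniformly in probability. The quadratic variations $\int_0^T|L^{\vartheta_n}(t)\vartheta_n-L(t)\vartheta|^2\dd t$ then tend to $0$ in probability. Along a subsequence $\vartheta_n\to\vartheta$ almost everywhere, so $L\in\mathcal D$.
\end{proof}

From now on $X^*$, $L^*=L^{\vartheta^*}$ and $\lambda^*$ refer to Problem \eqref{rob}.

\begin{remark}\label{cara}
In case (E), $f(\ell)=-(1+\log\ell)/k$, so $\vartheta^*$ minimizes $\E_0\int_0^T|\vartheta|^2\dd t$. Thus $\vartheta^*(t)$ is the point of $\Lambda(t)$ nearest to $0$, and
\[
X^*=x+k^{-1}(\log L^*-\E_0\log L^*).
\]
For a Gaussian credible interval, this is the terminal wealth of the strategy of Guan, Jia and Liang (2024); see the proof of their Proposition 4.4.
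\end{remark}

\subsection{Path dependence of the robust optimal wealth}

We write $\proj_A$ for the Euclidean projection onto a compact convex set $A$.

\begin{proposition}\label{path}
If the confidence rule is responsive, then $X^*$ is not almost surely equal to a function of $\xi(T)$.
\end{proposition}

\begin{proof}
Suppose that it is. Then $L^*=\lambda^*/U'(X^*)$ is also a function of $\xi(T)$. For $0<t<T$ define
\[
h(t,z)=\E_0[L^*\,|\,\xi(t)=z],\qquad v(t,z)=\frac{\E_0[L^*U(X^*)\,|\,\xi(t)=z]}{h(t,z)}.
\]
Both conditional expectations are Gaussian convolutions. The ratio of the $N(z,(T-t)I)$ density to the $N(0,TI)$ density is bounded, locally uniformly in $(t,z)$, even for complex $z$. Hence $h>0$ and $v<0$ are smooth, and real-analytic in $z$. By It\^o's formula, $\vartheta^*(t)=\nabla\log h(t,\xi(t))$. The process $v(t,\xi(t))=\E^{\Q^{\vartheta^*}}[U(X^*)|\mathcal F_t]$ has differential $\nabla v\cdot(\dd\xi-\vartheta^*\dd t)$.

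\emph{Step 1: nature's first-order condition.} Let $\tilde\vartheta=\proj_{\Lambda}(\vartheta^*-\nabla v)$. Since $\vartheta^*\in\Lambda$,
\[
(\tilde\vartheta-\vartheta^*)\cdot\nabla v\le-|\tilde\vartheta-\vartheta^*|^2 .
\]
Fix $0<t_1<t_2<T$ and $n\ge1$, and let $\rho=t_2\wedge\inf\{t\ge t_1:\max_{s\le t}|\xi(s)|\ge n\}$. Let $\vartheta$ equal $\tilde\vartheta$ on $(t_1,\rho]$ and $\vartheta^*$ elsewhere. Then
\[
\E^{\Q^\vartheta}U(X^*)=\E^{\Q^\vartheta}v(\rho,\xi(\rho))
=V+\E^{\Q^\vartheta}\int_{t_1}^{\rho}(\tilde\vartheta-\vartheta^*)\cdot\nabla v\,\dd t .
\]
By \eqref{sp}, the left side is at least $V$. Hence $\tilde\vartheta=\vartheta^*$ almost everywhere. Both processes are continuous in $(t,\omega)$ and Wiener measure has full support, so they agree on all of $(0,T)\times\Omega$. We evaluate this identity at $(t_0,\omega_z)$ and drop $t_0$ from the notation. For every $z$ it gives
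\begin{equation}\label{foc}
\nabla\log h(z)\in\Lambda^z,\qquad (\vartheta-\nabla\log h(z))\cdot\nabla v(z)\ge0\quad\text{for all }\vartheta\in\Lambda^z .
\end{equation}

\emph{Step 2: $v$ has a minimum.} By \eqref{foc} and Definition \ref{resp}(ii), $z\cdot\nabla\log h(z)\ge c>0$ for large $|z|$. Integration along rays gives $h(z)\to\infty$ as $|z|\to\infty$. By \eqref{u2} and Jensen's inequality, $|v|\le C/h$ in case (E) and $|v|\le C(1+h^{1/R_1})/h$ in case (R). So $v$ is negative and vanishes at infinity. It is therefore not constant, and it attains its minimum at some point $z_0$.

\emph{Step 3: contradiction.} By Definition \ref{resp}(i), convexity and continuity, there is a closed ball, with center $\vartheta_0$ and radius $\delta>0$, that lies in $\Lambda^z$ for all $z$ near $z_0$. For these $z$, \eqref{foc} gives
\[
(\vartheta_0-\nabla\log h(z))\cdot\nabla v(z)\ge\delta|\nabla v(z)| .
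\]
Put $e_0=\vartheta_0-\nabla\log h(z_0)$. On a smaller neighborhood of $z_0$ we get $e\cdot\nabla v\ge0$ whenever $|e-e_0|<\delta/2$. For a sufficiently small $s>0$ and all such $e$, it follows that $v(z_0-se)\le v(z_0)$. Thus $v$ equals its minimum on an open ball. By analyticity $v$ is constant, which contradicts Step 2.
\end{proof}

\subsection{A dominating Bayesian strategy}

The next proof begins with a Rao--Blackwell argument. Its limiting step adapts the generalized Bayes method of Sacks (1963) and Berger and Srinivasan (1978).

\begin{theorem}[Inadmissibility]\label{thm1}
Let $U$ satisfy (E) or (R), let $T>0$ and $x\in D$, and let the confidence rule be responsive. Then there are a prior $\nu$, possibly of infinite mass, and a capital $x'<x$ such that
\[
\E_\theta U(X^*)\le\E_\theta U(X^\nu_{x'})<\E_\theta U(X^\nu_x)\qquad\text{for every }\theta\in\R^d .
\]
\end{theorem}

\begin{proof}
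\emph{Step 1: saving capital.} Let $\bar X=\E[X^*|\hat\theta]$ and
\[
G_n=U^{-1}\big(\max\{\E[U(X^*)|\hat\theta],-n\}\big).
\]
By Jensen's inequality, $U^{-1}(-n)\le G_n\le\max\{\bar X,U^{-1}(-n)\}$, and $G_n$ decreases to a limit $G\le\bar X$. By strict concavity and Proposition \ref{path}, $G<\bar X$ with positive probability. We may therefore fix $n$ such that $x'=\E_0G_n<x$. The function $\varrho(\theta)=\E_\theta|U(G_n)|$ is continuous, and
\[
0<\varrho(\theta)\le\min\{n,\ \E_\theta|U(X^*)|\}.
\]

\emph{Step 2: bounded sets of drifts.} Let $\mathcal D_j$ be the set of all probability mixtures of the variables $p_\theta(\xi(T))/\varrho(\theta)$ with $|\theta|\le j$. It is convex and compact in $L^1(\PP_0)$, and its elements have integrable logarithms. Apply Lemma \ref{saddle} to $\mathcal D_j$ with capital $x'$. We obtain $L_j\in\mathcal D_j$ and $X_j=\psi(h_j(\xi(T)))\in\mathcal X(x')$, where $h_j=h_{\nu_j}$ for a finite measure $\nu_j$. For $|\theta|\le j$, \eqref{sp} gives
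\[
\frac{\E_\theta U(X_j)}{\varrho(\theta)}\ge\E_0[L_jU(X_j)]\ge\E_0[L_jU(G_n)]=-1 .
\]
In other words,
\begin{equation}\label{bj}
\E_\theta|U(X_j)|\le\varrho(\theta),\qquad |\theta|\le j .
\end{equation}

\emph{Step 3: the limit.} The negative parts $X_j^-$ are uniformly $\PP_0$-integrable. This is trivial in case (R), and follows from \eqref{bj} at $\theta=0$ in case (E). Since $\E_0X_j=x'$, we obtain $\sup_j\E_0X_j^+<\infty$.

Fix $z\in\R^d$. As $h_j$ is convex, $h_j\ge h_j(z)$ on a half-space whose boundary passes through $z$. The $N(0,TI)$ measure of such a half-space has a positive lower bound that does not depend on $j$. Hence $\sup_j\psi(h_j(z))<\infty$, that is, $\sup_jh_j(z)<\infty$.

Now $h_j$ is the Laplace transform of $e^{-|\theta|^2T/2}\nu_j(\dd\theta)$. Boundedness at every $z$ implies that these measures are bounded and tight, and that each exponential is uniformly integrable with respect to them. So, along a subsequence, $h_j\to h_\nu<\infty$ pointwise for some measure $\nu$. Fatou's lemma and \eqref{bj} give
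\[
\E_\theta\,\zeta(h_\nu(\xi(T)))\le\varrho(\theta)\qquad\text{for all }\theta,
\]
with the convention $\zeta(0)=\infty$. In particular $\nu\ne0$. Fatou's lemma and the uniform integrability of $X_j^-$ also show that $\psi(h_\nu(\xi(T)))$ is $\PP_0$-integrable, with mean at most $x'$.

Thus $\nu$ is a prior and $X^\nu_{x'}\ge\psi(h_\nu(\xi(T)))$. Consequently $\E_\theta|U(X^\nu_{x'})|\le\varrho(\theta)$, which proves the first inequality. The second holds because $\varrho(\theta)$ is finite and $X^\nu_x>X^\nu_{x'}$.
\end{proof}

\begin{remark}
Neither condition in Definition \ref{resp} can be dropped. The singleton rule $\Lambda(t)=\{Y(t)\}$ satisfies (ii) and yields $X^{\nu_0}_x$, which is admissible as the unique Bayes payoff of a probability prior. A constant convex body satisfies (i) and yields Merton's payoff for its point $\theta_0$ of least norm (Schied, 2005). That payoff is admissible as the unique maximizer of $\E_{\theta_0}U$.
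\end{remark}

\begin{remark}
By \eqref{u1}, or by translation in case (E), the proof gives $\E_\theta|U(X^\nu_x)|\le c\,\varrho(\theta)$ for all $\theta$, with a constant $c<1$. Since $\varrho$ is bounded, $X^*$ does not solve \eqref{c1} for any nonempty set of constant drifts. Guan, Jia and Liang (2024, Section 2.4) treat the minimum over constant drifts and the minimum over $\mathcal M$ as equivalent. Their strategy solves the second problem, but the two problems are different.
\end{remark}

\section{Uniform dominance over long horizons}\label{s4}

In this section the confidence set is \eqref{gauss} and $T\ge1$. The competitor's prior $\nu$ is fixed in advance and satisfies one of the following conditions.
\begin{itemize}
\item[(P1)] $\nu$ has a bounded density $\varpi$, and $\varpi(\theta)\ge ce^{-\alpha|\theta|^2/2}$ for some $c>0$ and $0\le\alpha<1$.
\item[(P2)] $\nu=\nu_0$, and $U$ is CARA or is CRRA with risk aversion above one.
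\end{itemize}
Condition (P1) covers every Gaussian prior with covariance strictly larger than $I$, every Student prior, and Lebesgue measure.

By translating or rescaling wealth, and rescaling $U$, we may assume in the proofs that $k=1$ and $x=0$ in case (E), and that $x=1$ and $U(1)=-1$ in case (R). The positive constants $c,C$ may change from line to line. They depend only on $d,K,y_0,\nu,R_1,R_2$.

Write $\vartheta=Y+\sqrt\gamma\,u$ with $u(t)\in K$, and put
\[
Z=Y/\sqrt\gamma,\qquad \tau=\log(1+T).
\]
Then $L^\vartheta=HM^u$, where
\begin{align}
H&=h_{\nu_0}(\xi(T))=\exp\Big(-\frac d2\tau+\frac{|Z(T)|^2-|y_0|^2}2\Big),\label{H}\\
\log M^u&=\int_0^T\sqrt\gamma\,u\cdot(\dd\xi-Y\dd t)-\frac12\int_0^T\gamma|u|^2\dd t .\label{M}
\end{align}
In the clock $s=\log(1+t)$, the process $B=\int\sqrt\gamma\,\dd\xi$ is a $\PP_0$-Brownian motion, and
\begin{equation}\label{logclock}
\dd Z=-\tfrac12Z\,\dd s+\dd B,\qquad
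\log M^u=\int_0^\tau u\cdot\dd B-\int_0^\tau\big(u\cdot Z+\tfrac12|u|^2\big)\dd s .
\end{equation}
We denote the worst-case control by $u^*$ and put $M^*=M^{u^*}$.

Let $\mathcal N$ be the standard Gaussian measure on $\R^d$, and define
\[
F(z)=\max_{u\in K}\big\{-u\cdot z-\tfrac12|u|^2\big\},\qquad \bar F=\int F\,\dd\mathcal N .
\]
The maximizer is $\proj_K(-z)$. The function $F$ is $C^1$ and $a$-Lipschitz, and $F(z)\ge a_0|z|-a_0^2/2$.

We will use the Gibbs inequality
\begin{equation}\label{gibbs}
\log\E^{P}e^{A}\ge\E^{P'}A-\mathrm{KL}(P'|P),
\end{equation}
where $\mathrm{KL}$ is relative entropy.

\subsection{A perturbed Ornstein--Uhlenbeck process}

The following lemma is the source of the strictly positive exponent in Theorem \ref{thm2}.

\begin{lemma}\label{tilt}
There are $\varphi\in C_c^\infty(\R^d)$, $\epsilon_0>0$ and a function $\Psi(\epsilon)=\bar F+\epsilon+o(\epsilon)$ with the following property. If $|\epsilon|\le\epsilon_0$ and
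\[
\dd N=\big(-\tfrac12N+\epsilon\nabla\varphi(N)\big)\dd s+\dd B,\qquad N(0)=n,
\]
for a Brownian motion $B$, then for all $\tau\ge0$
\[
\Big|\E\int_0^\tau F\big(N-\epsilon\nabla\varphi(N)\big)\dd s-\Psi(\epsilon)\tau\Big|\le C(1+|n|).
\]
\end{lemma}

\begin{proof}
Take any $\varphi\in C_c^\infty$. The invariant law of $N$ is proportional to $e^{2\epsilon\varphi}\dd\mathcal N$. Let $\Psi(\epsilon)$ be the mean of $F(z-\epsilon\nabla\varphi(z))$ under this law. If $|\epsilon|\,\|D^2\varphi\|_\infty\le1/4$, two solutions driven by the same Brownian motion approach each other at rate $e^{-s/4}$. The integrand is Lipschitz, so comparison with a stationary solution gives the estimate.

Differentiation and Gaussian integration by parts yield
\[
\Psi'(0)=\int\big[2\varphi(F-\bar F)-\nabla F\cdot\nabla\varphi\big]\dd\mathcal N
=\int(F-\bar F)\big(2\varphi+\Delta\varphi-z\cdot\nabla\varphi\big)\dd\mathcal N .
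\]
Suppose that this vanishes for all $\varphi\in C_c^\infty$. By a cutoff argument, it then vanishes for all polynomials. For a Hermite polynomial $\varphi$ of degree $j$, the last bracket equals $(2-j)\varphi$. Hence $F-\bar F$ is a linear combination of Hermite polynomials of degree two. Being Lipschitz, it must be zero. This is impossible because $F$ is unbounded. So $\Psi'(0)\ne0$ for some $\varphi$, and we rescale $\varphi$ to obtain $\Psi'(0)=1$.
\end{proof}

\subsection{Lagrange multipliers}

For a density $\varpi$ put $\varpi_T(z)=\int\varpi(z+y/\sqrt T)\,\mathcal N(\dd y)$. Completing the square gives
\begin{equation}\label{hnu}
h_\nu(\xi(T))=(2\pi/T)^{d/2}\,e^{|\xi(T)|^2/(2T)}\,\varpi_T(\hat\theta).
\end{equation}

\begin{lemma}\label{mult}
Under (P1) or (P2), $\nu$ is a prior, $U(X^\nu_x)$ is a bounded random variable, and
\[
\lambda_\nu/\lambda^*\le Ce^{-(\bar F+\kappa_1)\tau}.
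\]
Here $\kappa_1=0$ in case (E), and $\kappa_1>0$ is a constant in case (R).
\end{lemma}

\begin{proof}
The density $\varpi$ is bounded below on the unit ball, so $\inf_zh_\nu(z)>0$. In case (R), \eqref{u1} gives $\psi(\ell)\le C(\ell^{1/R_1}+\ell^{1/R_2})$, with both exponents below $1$. In case (E), $\psi=\log$. In both cases $\int\psi(ce^{|y|^2/2})\,\mathcal N(\dd y)$ is finite for every $c>0$, and it is smaller than $x$ for a small constant $c=c_0$. Together with \eqref{hnu}, these facts prove the first two claims. They also show that the budget constraint forces $(2\pi/T)^{d/2}\|\varpi\|_\infty/\lambda_\nu>c_0$. Hence
\begin{equation}\label{lnu}
\lambda_\nu\le Ce^{-d\tau/2}.
\end{equation}

We next bound $\lambda^*$ from below. With $\ell^*=L^*/\lambda^*$, \eqref{u2} and the budget constraint give
\[
|V|=\lambda^*\,\E_0[\ell^*\zeta(\ell^*)]\le C\lambda^* .
\]
Let $\PP^\epsilon$ be the measure under which the process $B$ in \eqref{logclock} has drift $\epsilon\nabla\varphi(Z)$. Then $\mathrm{KL}(\PP^\epsilon|\PP_0)\le C\epsilon^2\tau$. Choose $u=\proj_K(-Z+\epsilon\nabla\varphi(Z))$. By \eqref{logclock} and Lemma \ref{tilt},
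\[
\E^\epsilon\log M^u=\E^\epsilon\int_0^\tau F(Z-\epsilon\nabla\varphi(Z))\,\dd s\ge\Psi(\epsilon)\tau-C .
\]
By \eqref{sp}, $|V|\ge\E_0[HM^u|U(X^*)|]$. Applying \eqref{gibbs} and \eqref{H}, we obtain
\[
\log|V|\ge\big(\Psi(\epsilon)-\tfrac d2-C\epsilon^2\big)\tau-C+\E^\epsilon\log|U(X^*)| .
\]
In case (E) take $\epsilon=0$. The last term is then $-\E_0X^*=0$. In case (R) we have $|U(y)|\ge(1+y)^{-R_2}$, and \eqref{gibbs} gives $\E^\epsilon\log(1+X^*)\le\log2+C\epsilon^2\tau$. So the last term is at least $-C-C\epsilon^2\tau$. Since $\Psi(\epsilon)=\bar F+\epsilon+o(\epsilon)$, a small fixed $\epsilon>0$ produces a positive gain $\kappa_1$. In both cases $\lambda^*\ge ce^{(\bar F-d/2+\kappa_1)\tau}$, and \eqref{lnu} completes the proof.
\end{proof}

\subsection{Worst-case scenario for CARA and CRRA utility}

The next lemma is needed only under (P2). It shows that nature pushes a large estimate back towards zero, uniformly in the horizon.

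\begin{lemma}\label{inward}
If $U$ is CARA, or CRRA with risk aversion $R>1$, then
\[
u^*\cdot Z\le-a_0|Z|+C\qquad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{form}
u^*=\proj_K(-mZ+\eta)\qquad\text{with } m\ge1,\quad|\eta|\le C .
\end{equation}
Indeed, \eqref{form} gives $(-mZ+\eta-u^*)\cdot(u-u^*)\le0$ for all $u\in K$. Taking $u=-a_0Z/|Z|$ yields $m(u^*\cdot Z+a_0|Z|)\le2a(|\eta|+a)$.

For CARA utility, Remark \ref{cara} gives \eqref{form} with $m=1$ and $\eta=0$.

For CRRA utility put $q=1/R$. Then $f(\ell)$ is a negative multiple of $\ell^q$, so $u^*$ maximizes $\E_0[(HM^u)^q]$. We use the clock $s$ and the measure $\dd\PP=H\dd\PP_0$. Under $\PP$, the process $\hat B=B-\int Z\,\dd s$ is a Brownian motion and $\dd Z=\frac12Z\,\dd s+\dd\hat B$. By \eqref{H}, $u^*$ solves the control problem with value function
\[
g(s,z)=\sup_u\ \E^{\PP}_{s,z}\Big[\exp\Big(q\int_s^\tau u\cdot\dd\hat B-\frac q2\int_s^\tau|u|^2\dd s'\Big)\,e^{-(1-q)|Z_\tau|^2/2}\Big].
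\]
Its Bellman equation is
\[
g_s+\tfrac12\Delta g+\tfrac12z\cdot\nabla g+q\max_{u\in K}\Big\{u\cdot\nabla g-\frac{1-q}2|u|^2g\Big\}=0,\qquad g(\tau,z)=e^{-(1-q)|z|^2/2}.
\]
In the variable $e^{-s/2}z$ this is a time-changed heat equation with a nonlinearity that is globally Lipschitz in $(g,\nabla g)$. The terminal value is smooth with bounded derivatives. A contraction argument in Duhamel's formula and Schauder estimates therefore give a bounded classical solution with bounded gradient. By It\^o's formula, its product with $(M^u(s))^q$ is a supermartingale, and it is a martingale exactly when $u$ attains the maximum almost everywhere. Thus the solution is the value function $g>0$, and
\[
u^*=\proj_K\big(\nabla\log g(s,Z)/(1-q)\big).
\]

It remains to estimate $\nabla\log g$. Starting from $(s,z)$, we have $Z_\tau=e^{(\tau-s)/2}z+\int_s^\tau e^{(\tau-s')/2}\dd\hat B(s')$. Put
\[
\chi=\frac{e^{\tau-s}}{e^{\tau-s}+q/(1-q)}\in[1-q,1].
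\]
A Gaussian computation shows that the weight $e^{-(1-q)|Z_\tau|^2/2}$ has mean $e^{-\chi|z|^2/2}$ times a factor independent of $z$. Under the normalized weighted measure, $\hat B-\hat B(s)$ is a Gaussian process. Its covariance does not depend on $z$, and its mean has derivative $-\chi z\,e^{-(s'-s)/2}$ at time $s'$.

Changing $z$ to $z'$ thus translates this law by a deterministic path of total variation at most $2|z-z'|$. Such a translation maps the non-anticipative $K$-valued controls onto themselves. It changes $q\int u\cdot\dd\hat B$ by at most $2aq|z-z'|$. Therefore $\log g(s,z)+\chi|z|^2/2$ is $2aq$-Lipschitz in $z$. This proves \eqref{form} with $m=\chi/(1-q)$ and $|\eta|\le2aq/(1-q)$.
\end{proof}

\subsection{Conditioning on the terminal prices}

We now compare the worst-case density with the Bayesian density, conditionally on $\hat\theta$. The bounds do not depend on the value of $\hat\theta$, and this is what makes the final result uniform in the drift.

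\begin{proposition}\label{bridge}
Assume (P1) or (P2), and let $A=\log\big(L^*/h_\nu(\xi(T))\big)$.

(i) There is $\kappa_2>0$ such that $\E[e^{-A}|\hat\theta]\ge ce^{-(\bar F-\kappa_2)\tau}$ a.s.\ for all large $T$.

(ii) For each $\delta>0$ there is $c_\delta>0$ such that $\PP_0\big(A>(\bar F+\delta)\tau\,\big|\,\hat\theta\big)\le2e^{-c_\delta\tau}$ a.s.\ for all large $T$.
\end{proposition}

\begin{proof}
\emph{Step 1: the bridge.} The process $b(t)=\xi(t)-t\hat\theta$ is a Brownian bridge independent of $\hat\theta$. In the filtration $\mathcal F_t\vee\sigma(\hat\theta)$ it is a semimartingale on $[0,T]$, with
\[
\dd b=-\frac{b}{T-t}\,\dd t+\dd\beta
\]
for a Brownian motion $\beta$ of that filtration. As $u^*$ is bounded, the stochastic integral in \eqref{M} is the same in both filtrations. Moreover,
\[
\dd\xi-Y\dd t=\dd\beta-\Big(\frac1{1+t}+\frac1{T-t}\Big)b\,\dd t+\gamma\,(\hat\theta-y_0)\,\dd t .
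\]
In this proof we use a different clock, a form of Doob's transformation of the bridge:
\[
s=\log\frac{T(1+t)}{T-t}\in[0,\infty),\qquad \dot s=\frac1{1+t}+\frac1{T-t}.
\]
Put $N=\sqrt{\dot s}\,b$, $\dd\bar B=\sqrt{\dot s}\,\dd\beta$ and $w=u^*\sqrt{\gamma/\dot s}$. In the new clock, $\bar B$ is a Brownian motion independent of $\hat\theta$. Direct differentiation gives
\[
\dd N=-\tfrac12N\,\dd s+\dd\bar B,\qquad N(0)=0,\qquad w=u^*\sqrt{\frac{T}{T+e^s}} .
\]
Since $K$ is convex and contains $0$,
\begin{equation}\label{w}
w(s)\in K,\qquad |w(s)|\le a\min\{1,e^{-(s-\tau)/2}\}.
\end{equation}
Formula \eqref{M} becomes
\begin{equation}\label{dec}
\log M^*=\Gamma+(\hat\theta-y_0)\cdot\int_0^T\gamma^{3/2}u^*\dd t,\qquad
\Gamma=\int_0^\infty w\cdot\dd\bar B-\int_0^\infty\big(w\cdot N+\tfrac12|w|^2\big)\dd s .
\end{equation}

\emph{Step 2: removing $\hat\theta$.} We claim that, for large $T$,
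\begin{equation}\label{Abound}
A\le\Gamma+C+C\int_0^\infty e^{-s}|N(s)|\,\dd s .
\end{equation}

Assume (P1). Since $\int_0^\infty\gamma^{3/2}\dd t=2$, we have $\log M^*\le\Gamma+2a|\hat\theta-y_0|$. Jensen's inequality gives $\varpi_T(z)\ge ce^{-\alpha|z|^2/2}$. For $\nu_0$, the corresponding function is the $N(y_0,(1+1/T)I)$ density. Hence, by \eqref{hnu},
\[
A\le\Gamma+C+2a|\hat\theta-y_0|+\frac\alpha2|\hat\theta|^2-\frac{T}{2(1+T)}|\hat\theta-y_0|^2 .
\]
This is at most $\Gamma+C$ once $T/(1+T)\ge(1+\alpha)/2$.

Assume (P2), so that $A=\log M^*$. We have $Z=\sqrt\gamma\,(t\hat\theta+y_0+b)$ and $|b|\le|N|/\sqrt\gamma$. Lemma \ref{inward} therefore gives
\[
u^*\cdot\hat\theta\le-a_0|\hat\theta|+\frac{C(1+|N|)}{t\sqrt\gamma}.
\]
Fix $t_1\in(0,1)$ with $a\int_0^{t_1}\gamma^{3/2}\dd t\le a_0\int_{t_1}^1\gamma^{3/2}\dd t$. Use the last display on $[t_1,T]$, and use $u^*\cdot\hat\theta\le a|\hat\theta|$ on $[0,t_1]$. The terms in $|\hat\theta|$ have a nonpositive sum, so
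\[
(\hat\theta-y_0)\cdot\int_0^T\gamma^{3/2}u^*\dd t\le2a|y_0|+C\int_0^T(1+|N|)\gamma^2\dd t .
\]
Since $e^{-s}\dd s=(1+1/T)\gamma^2\dd t$, this proves \eqref{Abound}.

\emph{Step 3: proof of (i).} Let $\PP^\epsilon$ be the measure under which $\bar B$ has drift $\epsilon\nabla\varphi(N)$ on $[0,\tau]$ and no drift afterwards. Conditionally on $\hat\theta$, its relative entropy is at most $C\epsilon^2\tau$, and $\sup_s\E^\epsilon[|N(s)|\,|\hat\theta]\le C$. By \eqref{w} and the definition of $F$, the drift of $\Gamma$ under $\PP^\epsilon$ is at most $F(N-\epsilon\nabla\varphi(N))$ before $\tau$. After $\tau$ it is at most $ae^{-(s-\tau)/2}|N|$. Lemma \ref{tilt} and \eqref{Abound} give $\E^\epsilon[A|\hat\theta]\le\Psi(\epsilon)\tau+C$. By \eqref{gibbs},
\[
\log\E[e^{-A}|\hat\theta]\ge-\big(\Psi(\epsilon)+C\epsilon^2\big)\tau-C .
\]
For a small fixed $\epsilon<0$ we have $\Psi(\epsilon)+C\epsilon^2<\bar F$, which proves (i).

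\emph{Step 4: proof of (ii).} By \eqref{w} and \eqref{Abound}, $A\le\int_0^\infty w\cdot\dd\bar B+I+C$, where
\[
I=\int_0^\tau F(N)\,\dd s+a\int_\tau^\infty e^{-(s-\tau)/2}|N|\,\dd s+C\int_0^\infty e^{-s}|N|\,\dd s .
\]
The stochastic integral has quadratic variation at most $a^2(1+\tau)$. By the exponential martingale inequality, its conditional probability of exceeding $\delta\tau/3$ is at most $e^{-c_\delta\tau}$.

The variable $I$ is a function of $\bar B$ alone, and $\E_0I\le\bar F\tau+C$ by Lemma \ref{tilt}. A Cameron--Martin shift of $\bar B$ with norm $\rho$ changes $N$ by at most $2\rho$ in $L^2(0,\infty)$, by Young's inequality. It therefore changes $I$ by at most $C\rho\sqrt{1+\tau}$. Gaussian concentration gives $\PP_0(I>\E_0I+\delta\tau/3)\le e^{-c_\delta\tau}$, after decreasing $c_\delta$. For large $T$ the additive constants are smaller than $\delta\tau/3$, and (ii) follows.
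\end{proof}

\subsection{Dominance theorem}

\begin{theorem}[Uniform dominance]\label{thm2}
Let the confidence set be \eqref{gauss}, let $U$ satisfy (E) or (R), and let $\nu$ satisfy (P1) or (P2). There are $\kappa>0$ and $T_0<\infty$, depending only on $d,K,y_0,\nu$ and, in case (R), on $R_1,R_2$, such that the following holds for all $T\ge T_0$, all $x\in D$ and all $\theta\in\R^d$.

In case (E),
\begin{equation}\label{mainE}
\E_\theta U(X^*)\le\E_\theta U\Big(X^\nu_x-\frac\kappa k\log T\Big).
\end{equation}

In case (R),
\begin{equation}\label{mainR}
\E_\theta U(X^*)\le\E_\theta U\big(T^{-\kappa}X^\nu_x\big)
\qquad\text{and}\qquad
\PP_\theta\big(X^*\le T^{-\kappa}X^\nu_x\big)\ge1-T^{-\kappa}.
\end{equation}
The expected utilities on the right are finite.
\end{theorem}

\begin{proof}
Finiteness follows from Lemma \ref{mult}. Let $\ell^*=L^*/\lambda^*$ and $\ell^\nu=h_\nu(\xi(T))/\lambda_\nu$, so that $X^*=\psi(\ell^*)$ and $X^\nu_x=\psi(\ell^\nu)$. Note that $X^\nu_x$ is a function of $\hat\theta$. By Lemma \ref{mult},
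\begin{equation}\label{ratio}
\ell^*/\ell^\nu\le C\exp\big(A-(\bar F+\kappa_1)\tau\big).
\end{equation}

In case (E), \eqref{ratio} and Proposition \ref{bridge}(i) give
\[
\E[e^{-X^*}|\hat\theta]=e^{-X^\nu_x}\,\E[\ell^\nu/\ell^*\,|\hat\theta]\ge ce^{\kappa_2\tau}e^{-X^\nu_x}\ge T^{\kappa_2/2}e^{-X^\nu_x}
\]
for large $T$. Taking $\E_\theta$ proves \eqref{mainE}.

In case (R), apply Proposition \ref{bridge}(ii) with $\delta=\kappa_1/2$. For large $T$, \eqref{ratio} gives $\ell^*\le T^{-\kappa_1/3}\ell^\nu$ with conditional probability at least $1-2T^{-c_\delta}\ge1/2$. On this event, \eqref{u1} yields
\[
X^*\le T^{-\kappa_3}X^\nu_x,\qquad \kappa_3=\frac{\kappa_1}{3R_2}.
\]
Using \eqref{u1} again, we obtain for large $T$
\[
\E\big[|U(X^*)|\,\big|\hat\theta\big]\ge\tfrac12\big|U(T^{-\kappa_3}X^\nu_x)\big|
\ge\tfrac12T^{(R_1-1)\kappa_3/2}\big|U(T^{-\kappa_3/2}X^\nu_x)\big|
\ge\big|U(T^{-\kappa_3/2}X^\nu_x)\big| .
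\]
Taking $\E_\theta$ proves both parts of \eqref{mainR}, with $\kappa=\frac12\min\{\kappa_3,c_\delta\}$.
\end{proof}

\begin{remark}
The orders $\log T$ and $T^{-\kappa}$ in the utility comparisons cannot be improved by any competitor. Suppose that $X\in\mathcal X(x')$ does at least as well as $X^*$ under every $\theta$. The control $u=0$ is available to nature and the constant payoff $x$ is available to the investor, so $\E_0[H|U(X^*)|]\le|V|\le|U(x)|$. Averaging over $\nu_0$, and using \eqref{H} and Jensen's inequality, we get
\[
|U(x)|\ge\E_0[H|U(X)|]\ge cT^{-d/2}|U(x')| .
\]
Hence $k(x-x')\le\frac d2\log T+C$ in case (E), and $x'/x\ge cT^{-d/(2R_1-2)}$ in case (R).
\end{remark}

\begin{remark}
The wealth comparison in \eqref{mainR} survives small departures from a constant drift. Let the true drift be $\theta+\eta(t)$, where $\eta$ is progressively measurable and $\int_0^T|\eta|^2\dd t\le\frac\kappa2\log T$. The density of the true law with respect to $\PP_\theta$ has second moment at most $T^{\kappa/2}$. By the Cauchy--Schwarz inequality, $X^*\le T^{-\kappa}X^\nu_x$ still holds with probability at least $1-T^{-\kappa/4}$.
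\end{remark}

\subsection{Case of CARA utility and a spherical confidence set}

The constant $\kappa$ must serve all drifts at once and may be small. For a fixed nonzero drift, the wealth gap has an explicit rate. Here we regard $\xi$ as defined on $[0,\infty)$.

\begin{proposition}\label{rate}
Let $U$ satisfy (E), let the confidence set be \eqref{gauss} with $K=\{|u|\le a\}$, and let $\theta\ne0$. Then
\[
\lim_{T\to\infty}\frac{k\,(X^{\nu_0}_x-X^*)}{\log T}=\frac{a^2}2+\bar F\qquad\PP_\theta\text{-a.s.}
\]
\end{proposition}

\begin{proof}
By Remark \ref{cara}, $u^*=\proj_K(-Z)$ does not depend on $T$, and
\[
k(X^{\nu_0}_x-X^*)=\E_0\log M^*-\log M^* .
\]
By \eqref{logclock} and Lemma \ref{tilt}, $\E_0\log M^*=\bar F\tau+O(1)$.

Under $\PP_\theta$, in the clock $s=\log(1+t)$, the process $\bar Z=(Y-\theta)/\sqrt\gamma$ is an Ornstein--Uhlenbeck process driven by the Brownian motion $B^\theta=\int\sqrt\gamma\,\dd W$. Also,
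\[
\log M^*=\int_0^\tau u^*\cdot\dd B^\theta-\int_0^\tau u^*\cdot\bar Z\,\dd s-\frac12\int_0^\tau|u^*|^2\dd s .
\]
Since $Y\to\theta\ne0$, we have $u^*\to-a\theta/|\theta|$ almost surely. The first integral is $o(\tau)$ by the strong law for martingales. The second is $o(\tau)$ by the ergodic theorem, applied to $\bar Z$ and $|\bar Z|$. Hence $\log M^*/\tau\to-a^2/2$.
\end{proof}

For $d=1$ we have $\bar F=\frac12-(1+a^2)(1-\Phi(a))+a\Phi'(a)$, where $\Phi$ is the standard normal distribution function. At the $95\%$ level $a=1.96$, used by Guan, Jia and Liang (2024), the limit is about $2.41$.

\section{Conclusions}\label{s5}

We have evaluated robust portfolio selection with a state-dependent confidence set under each constant value of the drift, for CARA utility and for relative risk aversion in a compact subset of $(1,\infty)$. For every responsive confidence rule and every horizon, the robust wealth depends on features of the price path that carry no information about the drift. As a result, a Bayesian strategy with a possibly improper prior is strictly better under every drift. For the Gaussian credible sets \eqref{gauss}, the loss grows without bound in the horizon, uniformly in the drift. For CARA utility, and for CRRA utility with risk aversion above one, a long-horizon investor in that model does better by keeping her prior and dropping the confidence set.

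Our results do not cover logarithmic utility, relative risk aversion below one, or portfolio constraints. The best value of $\kappa$ also remains open.

\end{document}
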